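# Certified Handover in Square-Root Many Rounds for Nested Causal Bandits with Per-Level Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive certified handover moves an $L$-level decision system from a legacy policy to a candidate, certifying each intermediate hybrid from logs before it is deployed. The existing procedure moves one level per round. We ask how many rounds are needed. Assume bounded rewards, known propensities and a bounded candidate-to-legacy ratio at each level; the dynamics are arbitrary. For fixed accuracy and confidence, and $n\ge\mathrm{polylog}(L)$ episodes per round, we give a procedure that takes $O(1+\sqrt{L/\log n})$ rounds. It hands over *random* batches of levels. With high probability over the batches and the data, it deploys no hybrid below the safety floor and stops early only at a hybrid below or near that floor.

When the same context-free pair of policies acts at every level, we prove a matching lower bound, including the constant. The optimal number of rounds is $(1+o(1))D\sqrt{\Lambda/2}$ as $\Lambda\to\infty$, for superpolylogarithmic $n$ and slowly vanishing error probability. Here $D$ is an explicit length between the two policies, and the effective depth $\Lambda$ equals $L/\log n$ when episodes do not branch. For such pairs without branching, every schedule fixed in advance needs $\Omega(L/\log(Ln))$ rounds.

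## 1 Introduction

An operator who replaces a legacy controller wants each change certified before it takes effect. Woydt and Zuercher [1] formalise this for hierarchical systems as *progressive certified handover*: some levels pass to the candidate, fresh logs are collected, and these logs certify the next transfer. Certifying all $L$ levels at once multiplies $L$ importance weights. Their AEGIS procedure avoids the product by moving one level at a time, so it takes $L$ rounds of data collection. Their work leaves open what a certified handover must cost.

The product of weights suggests an answer. A log of $n$ trajectories supports about $\log n$ factors, so one expects about $L/\log n$ rounds. For schedules fixed in advance, an obstruction of this kind is real. Randomising the schedule removes it. If the batch is drawn at random, the value of the next hybrid can be forecast without weighting by that hybrid's likelihood ratio. A batch can then contain order $\sqrt{L\log n}$ levels, and in the worst case no procedure can do better.

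**Contributions.** *Algorithm.* BATON (BAtched Transfer Of coNtrol, Section 5) forecasts a hybrid by the value of a slightly tilted logging policy plus the largest single-level effect in the batch. It needs no model of the contexts or rewards.

*Upper bound.* Assume bounded rewards, known propensities, per-level ratios at most $B$ and at least polylogarithmically many episodes per round. For any $\gamma>0$, BATON takes at most $(D+\gamma)\sqrt{\Lambda/2}$ rounds plus a term independent of depth, where $D\le2\sqrt{B-1}$ (Theorem 1). For fixed $B$, accuracy and confidence, $\sqrt L\,\mathrm{polylog}(L)$ episodes suffice in total. The order of the bound survives refitting the candidate between rounds (Corollary 5).

*Lower bounds.* For every context-free pair of policies repeated across levels, the constant $D$ is asymptotically optimal among all procedures that deploy certified hybrids (Theorem 2, Corollary 3). For the same pairs without branching, and $n$ at most polynomial in $L$, fixed schedules need nearly linearly many rounds (Proposition 4).

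## 2 Related Work

**Safe policy improvement.** The nested model and the handover protocol are due to Woydt and Zuercher [1]. Certification before deployment goes back to Thomas et al. [2]. Tangri and Calliess [3] keep a sequence of such tests jointly valid and bound the data cost of each test, and Wang [4] studies instance-optimal sequential certification of an improvement. Our question is how short the sequence can be. Qiao et al. [5] run uncertified candidates on a fraction of episodes and constrain the risk of the mixture, a weaker requirement (Remark 2). Huang et al. [6] bound the number of deployments needed for exploration in linear MDPs.

**Off-policy evaluation.** Without structure, evaluation can cost exponentially many episodes in the horizon [7]. Zhao and Qin [8] avoid this under coverage and linear realisability of intermediate policies. We assume no realisability. Our weight truncation follows Chatterjee and Diaconis [9], who show that importance sampling needs about $\exp(\mathrm{KL})$ samples.

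**Annealing.** Moving between distributions in steps of equal information length is classical [10], as are schedules of square-root length [11]. Mixture updates of policies are due to Kakade and Langford [12]. In annealing, consecutive distributions overlap well. Our consecutive hybrids can be almost mutually singular, so that argument does not apply directly. The integrand $J$ in our length is the variance constant of optimal bridge sampling [13, 14].

**Proof techniques.** Lemma 7 adapts the tensorisation of maximal correlation [15] to complex, history-dependent kernels. Separating a few influential coordinates from the rest is standard in the analysis of Boolean functions [16]. Lemma 8 uses the usual second-moment calculation for cascades [17].

## 3 Preliminaries

**Notation.** Write $[k]=\{1,\dots,k\}$. For a measure $m$ on a finite set, $m(f)=\sum_am(a)f(a)$, and $mf$ is the pointwise product. Logarithms are natural.

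**Line crossing.** Ville's inequality says that a nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$. Let $y_\ell\in[0,b]$ be adapted, with conditional means at most constants $\bar y_\ell$. For $\vartheta\in(0,1]$ and $y\in[0,b]$ we have $e^{\vartheta y/b}\le1+\vartheta(1+\vartheta)y/b$. Ville's inequality therefore gives, for $x>0$,
$$\Pr\Big(\exists k:\ \sum_{\ell\le k}y_\ell>(1+\vartheta)\sum_{\ell\le k}\bar y_\ell+x\Big)\le e^{-\vartheta x/b}.\tag{1}$$

**Independent sums.** Let $Y$ be a sum of independent centred variables, each bounded by $b$ in absolute value, with total variance at most $\Sigma$. Bennett's and Bernstein's inequalities [18] give
$$\Pr(Y\ge x)\le\min\Big\{\Big(\frac{e\Sigma}{bx}\Big)^{x/b},\ \exp\Big(-\frac{x^2}{2\Sigma+2bx/3}\Big)\Big\}.\tag{2}$$

**Median of means.** Take $n$ i.i.d. variables of variance at most $\Sigma$, and form $K=\lceil8\log(1/\delta')\rceil\le n$ blocks of size $\lfloor n/K\rfloor$. With probability at least $1-\delta'$, the median of the block means is within $\sqrt{8\Sigma K/n}$ of the expectation [19].

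## 4 The Handover Problem

We use the model of [1] with arbitrary mechanisms and with latent noise integrated out. We number levels from the outermost inwards, reversing their convention.

**Definition 1 (Nested bandit).** A *path* is a sequence $(o_1,a_1,\dots,o_L,a_L,R)$ of contexts, actions from finite sets, and a reward. Each context, and the reward, is drawn from an unknown kernel given the preceding part of the path. These kernels form the *environment*. The action $a_\ell$ is drawn from a policy given the history $h_\ell=(o_1,a_1,\dots,o_\ell)$.

An *episode* is a tree of paths. It has $I_1$ independent decisions at level $1$. Each decision at level $\ell-1$ has $I_\ell$ continuations, independent given the path so far. Put $N_k=I_1\cdots I_k$ and $N_0=1$. Episodes are independent given the deployed policy.

**Assumption 1 (Bounded rewards and per-level overlap).** The reward lies in $[0,1]$. The legacy policy $(\mu_\ell)$ and the candidate $(\pi_\ell)$ are known, and $\pi_\ell(a\mid h)\le B\mu_\ell(a\mid h)$ for all $\ell,h,a$, where $B>1$.

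For a *scope* $S\subseteq[L]$, the *hybrid* plays $\pi_\ell$ at levels in $S$ and $\mu_\ell$ elsewhere. Its value $V(S)$ is the expected reward on a path.

**Definition 2 (Valid handover).** Fix a floor $v$, a margin $\varepsilon>0$ and an error probability $\delta\in(0,1/4]$, with $0<v\le1-\varepsilon$. An $r$-round procedure starts at $S_0=\emptyset$. For $j=0,\dots,r-1$, it logs $n$ episodes under $S_j$ and then chooses $S_{j+1}$, using all data so far and its own randomness. Stopping means keeping the current scope. The procedure is *valid* if it has two properties.

- *Safety.* In every environment with $V(\emptyset)\ge v$, with probability at least $1-\delta$ all deployed scopes have value at least $v$.
- *Completion.* In every environment with $\min_SV(S)\ge v+\varepsilon$, with probability at least $1-\delta$ it ends at $S_r=[L]$.

Let $r^\star$ be the least $r$ for which a valid procedure exists. For $n\ge3$, the *effective depth* is
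$$\Lambda=\max_{k\in[L]}\frac{k}{\log(nN_k)}\ \le\ \frac{L}{\log n}.$$

**Remark 1 (What the model covers).** In the *unbranched* case $I_\ell\equiv1$, the levels can be the time steps of any finite-horizon process with total reward in $[0,1]$. State driven by earlier actions is allowed. The hypothesis of completion holds, for example, if $v\le V(\emptyset)-\varepsilon$ and the candidate has nonnegative advantage over the legacy at every history. Indeed, the performance-difference identity [12] then gives $V(S)\ge V(\emptyset)$ for all $S$.

**Remark 2 (What safety requires).** As in [1], every deployed hybrid must itself be safe. Running the full candidate on a small fraction of episodes bounds only the average harm, and does not meet this requirement.

## 5 Handover by Random Scopes

### 5.1 The Handover Length

Consider two distributions with $\pi\le B\mu$, restricted to the support of $\mu$. For $t\in[0,1)$ define
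$$m_t=(1-t)\mu+t\pi,\qquad s_t=\frac{\pi-\mu}{m_t},\qquad F(t)=m_t(s_t^2),\qquad\alpha(t)=1-t(1-t)F(t),$$
$$J(t)=\frac{F(t)}{\alpha(t)},\qquad g_t^0=\frac{s_t-\mu(s_t)}{\alpha(t)},\qquad g_t^1=\frac{s_t-\pi(s_t)}{\alpha(t)}.$$
The function $F$ is the Fisher information of the mixture path $m_t$. The factor $1/\alpha$ arises because a deployed scope is fixed, so its logs vary less than those of a mixture.

Apply these definitions to $\mu_\ell(\cdot\mid h)$ and $\pi_\ell(\cdot\mid h)$. Let $J_\ell(t)$ be the supremum of $J(t)$ over histories at level $\ell$, and let $\bar J=\max_\ell J_\ell$. The *handover length* is
$$D=\int_0^1\sqrt{\bar J(t)}\,dt.$$
It depends only on the policies. Lemma 6 shows that $D\le2\sqrt{B-1}$.

### 5.2 Forecasting the Next Hybrid

Suppose each level has been handed over with probability $t$, giving the scope $S$. A new random batch $T\subseteq[L]\setminus S$ raises this probability to $t+p$. Let $\nu$ be the deployed hybrid, and define the *proxy policy*
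$$G_\ell=\begin{cases}\pi_\ell\,(1+pg_t^1),&\ell\in S,\\ \mu_\ell\,(1+pg_t^0),&\ell\notin S.\end{cases}\tag{3}$$
Averaged over the random scopes, $G_\ell$ equals the kernel of the proposed hybrid. However, it differs only slightly from $\nu_\ell$ at every level. The proxy is never deployed.

Fix a slack parameter $\theta\in(0,1/14]$. On each logged path put
$$W_k=\prod_{\ell\le k}\frac{G_\ell(a_\ell\mid h_\ell)}{\nu_\ell(a_\ell\mid h_\ell)},\qquad\mathcal E=\{W_k\le(nN_k)^{1-\theta}\text{ for all }k\},$$
$$\phi_0=1,\qquad\phi_\ell=\frac{\pi_\ell(a_\ell\mid h_\ell)-\mu_\ell(a_\ell\mid h_\ell)}{G_\ell(a_\ell\mid h_\ell)}\quad(\ell\notin S).$$
For $\ell\in\{0\}\cup T$, average $W_L\mathbf 1_{\mathcal E}R\phi_\ell$ over the paths of each episode. Let $\hat c_\ell$ be the median of means of these $n$ averages. The forecast is
$$\hat V=\hat c_0+\hat c_{\ell^\star},\qquad\ell^\star\in\arg\max_{\ell\in T}|\hat c_\ell|,\tag{4}$$
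where the second term is zero if $T$ is empty.

### 5.3 The Schedule

For a constant $C_0$ fixed in the proof, put
$$\lambda=\max\{\Lambda,C_0\delta^{-4}\},\qquad\beta=\sqrt{\frac{2(1-7\theta)}{\lambda}},\qquad u=\frac{\theta}{8B\sqrt\lambda},\qquad r_1=\lceil\theta\sqrt\lambda\rceil.$$
Starting from $t_0=0$, define
$$p_j=\frac{\beta}{\sqrt{\bar J(t_j)+\theta^2/(1-t_j)}},\qquad q_j=\frac{p_j}{1-t_j},\qquad t_{j+1}=t_j+p_j.\tag{5}$$
Let $r_0$ be the first index with $1-t_{r_0}\le u$, and let $r=r_0+r_1$. All medians of means use $\delta'=\delta/(2r(L+1))$.

> **Algorithm 1 (BATON).** Set $S_0=\emptyset$. For $j=0,\dots,r-1$:
>
> 1. Log $n$ episodes under $S_j$.
> 2. If $j<r_0$, put each remaining level in $T$ independently with probability $q_j$. Compute $\hat V$ from (3) and (4) with $(t,p)=(t_j,p_j)$.
> 3. If $j\ge r_0$, let $T$ be the next of the $r_1$ groups obtained by dealing out $[L]\setminus S_{r_0}$ cyclically, in increasing order. Take $G$ to be the hybrid with scope $S_j\cup T$, and set $\hat V=\hat c_0$.
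> 4. If $\hat V\ge v+\varepsilon/2$, deploy $S_{j+1}=S_j\cup T$. Otherwise stop.

## 6 The Optimal Number of Rounds

**Theorem 1 (Upper bound).** For every $B>1$ and $\varepsilon,\gamma\in(0,1)$ there are constants $\theta,C_0,C$ with the following property. Under Assumption 1, for any depth and branching, and any $n\ge(C\log(L/\delta))^C$, BATON has
$$r\le(D+\gamma)\sqrt{\Lambda/2}+C\delta^{-2}.$$
In every environment, with probability at least $1-\delta$ over the batches and the data, every forecast is within $\varepsilon/2$ of the value of the proposed hybrid. On this event BATON deploys only new hybrids of value at least $v$, and it refuses only a hybrid of value below $v+\varepsilon$. In particular, BATON is valid.

*Proof sketch.* *(1) Linearisation:* up to an error of order $q_j$ in $L^2$, the value $V(S\cup T)$ is the proxy's value plus a centred sum of single-level effects. *(2) One large effect:* these effects have a bounded sum of squares. Hence the small ones nearly cancel, and a batch rarely contains two large ones. *(3) Estimation:* the proxy's log-weight over $k$ levels is at most about $kp_j^2\bar J/2$, which (5) keeps below $\log(nN_k)$. *(4) Summation:* a random batch fails with probability $O(q_j^2)$, and each round covers about $\beta$ of the length $D$. Appendix A gives the full proof.

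A *repeated pair* is a system without contexts in which $\mu_\ell=\mu$ and $\pi_\ell=\pi$ at every level and history, for fixed distributions $\pi\ne\mu$ with $\pi\le B\mu$. Only the reward kernel is unknown.

**Theorem 2 (Lower bound).** Fix a repeated pair, $v$ and $\gamma>0$. There is a constant $C$ such that, if $\min\{n,\Lambda\}\ge C$, every valid procedure has
$$r\ge(1-2\delta)(D-\gamma)\sqrt{\Lambda/2}.$$
The procedure may take levels back. It may also assign different scopes to the episodes of a round, provided that they are chosen at the start of the round and each counts as deployed.

The proof, in Appendix B, hides a collapse of the reward at an unknown handed-over fraction. Each round can reveal only the collapses that lie just ahead of it. Letting $\gamma\to0$ in the two theorems gives our main conclusion.

**Corollary 3 (Sharp law).** Fix a repeated pair, $v$ and $\varepsilon$. Along any sequence of problems with $\Lambda\to\infty$, $\log\log L=o(\log n)$, $\delta\to0$ and $\delta^4\Lambda\to\infty$,
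$$r^\star=(1+o(1))\,D\sqrt{\Lambda/2}.$$
In the same regime, the largest $r^\star$ over all policies satisfying Assumption 1 with a fixed $B$ is $(1+o(1))\sqrt{2(B-1)\Lambda}$.

For the second claim, take a candidate that always plays an action of legacy probability $1/B$. Lemma 6(c) gives $J(t)=(B-1)/(1-t)$, so $D$ attains its upper bound $2\sqrt{B-1}$.

**Proposition 4 (Fixed schedules).** Fix a repeated pair, $v$ and $\gamma>0$, and let $n$ exceed a constant depending on them. Suppose a valid procedure follows a chain $\emptyset=S_0\subsetneq\dots\subsetneq S_r=[L]$ fixed in advance, and uses the data only to decide whether to stop. Then
$$r\ge\big(\mathrm{KL}(\pi\Vert\mu)-\gamma\big)\max_{k\in[L]}\frac{k}{\log(LnN_k)}.$$

**Worked instances.** Take an unbranched system with two actions, a uniform legacy, a deterministic candidate and $n=L$. AEGIS takes $L$ rounds, and every fixed schedule takes $\Omega(L/\log L)$. In the regime of Corollary 3, the optimum is $(1+o(1))\sqrt{2L/\log L}$.

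For $\mu=(1-a,a)$ and $\pi=(a,1-a)$, Lemma 6(c) gives $J\equiv\chi^2(\pi\Vert\mu)$. Hence $D=\sqrt{\chi^2}$, half the general bound $2\sqrt{\chi^2}$. The saving comes from tilting the levels already handed over in (3).

**Learning during handover.** In [1], the candidate keeps learning at the levels still under legacy control. This can be allowed.

**Corollary 5 (Refitted candidates).** Before each round's episodes are logged, let an arbitrary learner use the earlier data to replace the candidate at the remaining levels. Levels already handed over keep their policies. Suppose every candidate satisfies Assumption 1, with $\chi^2(\pi_\ell\Vert\mu_\ell)\le\kappa\le B-1$ at every history. Then a variant of BATON satisfies the round bound and the forecast guarantee of Theorem 1, with $2\sqrt\kappa$ in place of $D$.

## 7 Conclusion

Under per-level overlap, the worst-case number of rounds in a certified handover grows as the square root of the effective depth. Random batches attain this rate, with the optimal constant for every repeated pair.

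The results have three limitations. *(i) Constants.* The constants $C$ are large, and we do not claim that the term $\delta^{-2}$ is necessary. We make no performance claim at the depths $L\le5$ tested in [1]. *(ii) Sharpness.* If the policies vary across levels or histories, $D$ uses the worst of them and need not be optimal for that instance. *(iii) Refusals.* BATON stops at a refused hybrid and does not search for another route. Its guarantee includes the draw of the batches, so it does not cover hand-picked batches or repeated redrawing until one passes.

## A Full Proofs of Theorem 1 and Corollary 5

Put $\eta=\varepsilon/20$. In this appendix, $C$ denotes a sufficiently large constant that depends only on $B,\varepsilon,\theta$ and may change between occurrences.

### A.1 Step 1: The Tilts

**Lemma 6.** Let $\pi\le B\mu$ and $\chi^2=\sum_a(\pi(a)-\mu(a))^2/\mu(a)$. For $t\in[0,1)$:

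**(a)** $\alpha(t)\ge1/B$, $\ (1-t)F(t)\le\chi^2\le B-1$, and $|g_t^0|,|g_t^1|\le B^2/(1-t)$.

**(b)** $(1-t)\mu g_t^0+t\pi g_t^1=\pi-\mu$, and $(1-t)\mu\big((g_t^0)^2\big)+t\pi\big((g_t^1)^2\big)=J(t)$.

**(c)** With the convention $0/0=0$,
$$J(t)=\sup_f\frac{(\pi(f)-\mu(f))^2}{(1-t)\mathrm{Var}_\mu f+t\,\mathrm{Var}_\pi f}.$$
Consequently $J(t)\le\chi^2/(1-t)$, with equality if $\pi$ is a point mass. Also $J(t')\ge J(t)/(1+Bq)$ whenever $t\le t'\le t+q(1-t)<1$.

*Proof.* We drop the argument $t$.

(a) Expanding $\pi\mu=(m+(1-t)(\pi-\mu))(m-t(\pi-\mu))$ gives $\alpha=\sum_a\pi(a)\mu(a)/m(a)$. This is at least $1/B$ because $m\le B\mu$. The bound on $F$ follows from $m\ge(1-t)\mu$, and $\chi^2=\pi(\pi/\mu)-1\le B-1$. Finally, $s$ takes values in $[-1/(1-t),B-1]$, an interval of length at most $B/(1-t)$.

(b) We have $\mu(s)=-tF$ and $\pi(s)=(1-t)F$. Therefore
$$\alpha\big[(1-t)\mu g^0+t\pi g^1\big]=ms-t(1-t)F\,(\pi-\mu)=\alpha\,(\pi-\mu).$$
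The law of total variance gives
$$(1-t)\mathrm{Var}_\mu f+t\,\mathrm{Var}_\pi f=\mathrm{Var}_mf-t(1-t)(\pi(f)-\mu(f))^2.\tag{6}$$
For $f=s$ this equals $\alpha F$. Dividing by $\alpha^2$ proves the second identity.

(c) The case $\pi=\mu$ is trivial. Otherwise normalise $f$ so that $\pi(f)-\mu(f)=\mathrm{Cov}_m(s,f)=1$. By Cauchy–Schwarz, the least value of $\mathrm{Var}_mf$ is $1/F$, attained at $f=s/F$. By (6), the least denominator is $1/F-t(1-t)=1/J$.

Dropping $t\,\mathrm{Var}_\pi f$ gives the first consequence. Since $\mathrm{Var}_\pi f\le B\,\mathrm{Var}_\mu f$, moving from $t$ to $t'$ multiplies the denominator by at most $1+Bq$. This gives the second. ∎

### A.2 Step 2: Linearising the Value of a Random Hybrid

In Steps 2–4, fix $t\in[0,1)$ and $0<q\le1/(128B^3)$, and put $p=q(1-t)$. Draw independent *labels* $\sigma_\ell\sim\mathrm{Ber}(t)$ and $X_\ell\sim\mathrm{Ber}(q)$, and set
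$$S=\{\ell:\sigma_\ell=1\},\qquad T=\{\ell\notin S:X_\ell=1\}.$$
Write $g_\ell$ for the tilt used at level $\ell$ in (3). It has mean zero under $\nu_\ell$, and $p|g_\ell|\le qB^2\le1/2$. Hence $G$ is a policy and $G_\ell\ge\nu_\ell/2$. Define $c_\ell=\mathbb E_G[R\phi_\ell]$ for $\ell=0$ and for $\ell\notin S$. These numbers depend on $S$ but not on $X$.

**Lemma 7 (Linearisation).** With the expectation taken over the labels,
$$\mathbb E\Big(V(S\cup T)-c_0-\sum_{\ell\notin S}(X_\ell-q)c_\ell\Big)^2\le2^{13}B^6q^2.$$

*Proof.* We embed the proxy and the proposed hybrid in a complex family of kernels. We then show that the value of this family is bounded in mean square on a large circle.

**One level.** Fix a level and a history, and suppress both. For $z\in\mathbb C$ define
$$\xi=(1-\sigma)(X-q)(\pi-\mu),\qquad\zeta=(1-\sigma)q(\pi-\mu)-p\,\nu g,\qquad K_z=G+z\xi+z^2\zeta.$$
Then $K_0=G$, and $K_1=\nu+(1-\sigma)X(\pi-\mu)$ is the kernel of the proposed hybrid. Both $\xi$ and $\zeta$ have total mass zero. Both have mean zero over the labels; for $\zeta$ this is Lemma 6(b). Thus $K_z(1)=1$ and $\mathbb EK_z=m$, where $m=m_{t'}$ and $t'=t+p$.

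Let $\rho^2=1/(64B^3q)\ge2$. We claim that for every complex function $f$ and every $|z|\le\rho$,
$$\mathbb E|K_z(f)|^2\le m(|f|^2).\tag{7}$$
Subtracting $m(f)$ from $f$ lowers both sides by $|m(f)|^2$. So we may assume $m(f)=0$ and $m(|f|^2)=1$.

Put $\Delta=\pi(f)-\mu(f)$, so that $|\Delta|^2\le F(t')$ by Cauchy–Schwarz. Let $\Vert\cdot\Vert$ be the $L^2$ norm over the labels. Since $1-t'=(1-t)(1-q)$, Lemma 6(a) gives
$$\Vert K_1(f)\Vert^2=t'(1-t')|\Delta|^2\le1-1/B,\qquad\Vert\xi(f)\Vert^2=q(1-t')|\Delta|^2\le qB.$$
Using $1-t\le2(1-t')$ and $\mathbb E\nu=m_t\le2m$, we also have
$$\Vert\zeta(f)\Vert\le q\sqrt{1-t}\,|\Delta|+qB^2\sqrt{m_t(|f|^2)}\le q\sqrt{2B}+\sqrt2\,qB^2\le3qB^2.$$
Now $K_z=K_1+(z-1)\xi+(z^2-1)\zeta$, so
$$\Vert K_z(f)\Vert\le1-\frac1{2B}+2\rho\sqrt{qB}+6\rho^2qB^2=1-\frac1{2B}+\frac1{4B}+\frac3{32B}\le1.$$
This proves (7).

**All levels.** Define the value $\Phi(z)$ of the kernels $(K_{z,\ell})$ by backward recursion. Start from $Q_L(h,a)=\mathbb E[R\mid h,a]$ and put
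$$U_\ell(h)=\sum_aK_{z,\ell}(a\mid h)\,Q_\ell(h,a).$$
Let $Q_{\ell-1}$ be the average of $U_\ell$ over the context $o_\ell$, and let $\Phi(z)=Q_0$.

The function $Q_\ell$ depends only on the labels of levels beyond $\ell$, so it is independent of $K_{z,\ell}$. Suppose $\mathbb E|Q_\ell(h,a)|^2\le1$ for all $h,a$. Then (7) gives $\mathbb E|U_\ell(h)|^2\le1$, and Jensen's inequality gives the same bound for $Q_{\ell-1}$. By induction, $\mathbb E|\Phi(z)|^2\le1$ for $|z|\le\rho$.

**Coefficients.** The value is linear in each kernel, so $\Phi(z)=\sum_i\Phi_iz^i$ is a polynomial with
$$\Phi(1)=V(S\cup T),\qquad\Phi_0=c_0,\qquad\Phi_1=\sum_{\ell\notin S}(X_\ell-q)c_\ell.$$
The last identity holds because replacing $G_\ell$ by $\pi_\ell-\mu_\ell$ inserts the factor $\phi_\ell$. Parseval's identity on $|z|=\rho$ gives $\sum_i\rho^{2i}\,\mathbb E|\Phi_i|^2\le1$. By Cauchy–Schwarz,
$$\mathbb E\Big|\sum_{i\ge2}\Phi_i\Big|^2\le\sum_{i\ge2}\rho^{-2i}\le2\rho^{-4}=2^{13}B^6q^2.\qquad∎$$

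### A.3 Step 3: Estimating under the Proxy

**Lemma 8 (Estimation).** Fix a logging policy $\nu$, any policy $G$ with $G_\ell\ll\nu_\ell$, and a path function with $|\phi|\le2B$. Suppose $\Pr_G(\mathcal E^c)\le\eta/(4B)$ and $n^\theta\ge C\log(1/\delta')$. With probability at least $1-\delta'$, the median of means of the episode averages of $W_L\mathbf 1_{\mathcal E}R\phi$ is within $\eta$ of $\mathbb E_G[R\phi]$.

*Proof.* An episode average has mean $\mathbb E_G[\mathbf 1_{\mathcal E}R\phi]$, so its bias is at most $\eta/2$.

Two independently and uniformly chosen paths of an episode share exactly $k$ decisions with probability $1/N_k-1/N_{k+1}$. Here $0\le k\le L$, and $1/N_{L+1}$ means $0$. Given the shared part, the remaining weight factors of the two paths are independent and have mean one. The expected product of their truncated weights is therefore at most
$$\mathbb E_\nu\big[W_k^2\,\mathbf 1\{W_k\le(nN_k)^{1-\theta}\}\big]\le(nN_k)^{1-\theta}.$$
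The second moment of an episode average is thus at most
$$4B^2n^{1-\theta}\sum_{k=0}^L\Big(\frac1{N_k}-\frac1{N_{k+1}}\Big)N_k^{1-\theta}\le4B^2n^{1-\theta}\int_0^1x^{\theta-1}\,dx=\frac{4B^2n^{1-\theta}}{\theta}.$$
The median-of-means bound now makes the sampling error at most $\eta/2$. ∎

**Lemma 9 (Truncation).** In the setting of Step 2, suppose $q\le1/C$, $n\ge C$ and
$$p^2\sum_{\ell\le k}J_\ell(t)\le2(1-6\theta)\log(nN_k)+1\quad\text{for all }k\in[L].\tag{8}$$
Then $\Pr_G(\mathcal E^c)\le\eta/(4B)$, except with probability $Cq^2$ over $S$.

*Proof.* Let $y_\ell=p^2\nu_\ell(g_\ell^2)$, evaluated at $h_\ell$, and let $A_k=\sum_{\ell\le k}y_\ell$.

First fix $S$. For small $q$ we have $(1-qB^2)^{-1}\le1+\theta$, so Taylor's theorem gives
$$\mathbb E_G\big[(1+pg_\ell)^\theta\mid h_\ell\big]=\nu_\ell\big((1+pg_\ell)^{1+\theta}\big)\le\exp\big(\theta(1+\theta)^2y_\ell/2\big).$$
Hence $W_k^\theta\exp(-\theta(1+\theta)^2A_k/2)$ is a supermartingale under $G$. By Ville's inequality, except with probability $n^{-\theta^2}\le\eta/(8B)$,
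$$\log W_k\le\tfrac12(1+\theta)^2A_k+\theta\log n\quad\text{for all }k.\tag{9}$$

Next draw $S$ and a path under $G$ jointly, revealing $\sigma_\ell$ just after $h_\ell$. This label is independent of everything revealed earlier. By Lemma 6(b), $y_\ell$ has conditional mean at most $p^2J_\ell(t)$. Also $0\le y_\ell\le q^2B^4$. By (1) and (8),
$$A_k\le2(1+\theta)(1-6\theta)\log(nN_k)+3\quad\text{for all }k,\tag{10}$$
except with joint probability $e^{-\theta/(q^2B^4)}\le q^2B^4/\theta$. By Markov's inequality, outside a set of scopes of probability $Cq^2$, the conditional probability that (10) fails is at most $\eta/(8B)$.

Finally, $(1+\theta)^3(1-6\theta)\le1-3\theta$. So (9) and (10) imply $\log W_k\le(1-2\theta)\log(nN_k)+3$ for all $k$. This implies $\mathcal E$ once $\theta\log n\ge3$. ∎

### A.4 Step 4: One Round

**Lemma 10 (Forecast).** In the setting of Step 2, suppose that (8) holds, $q\le1/C$ and $n^\theta\ge C\log(1/\delta')$. Then the forecast (4) satisfies $|\hat V-V(S\cup T)|\le\varepsilon/2$, except with probability $Cq^2+(L+1)\delta'$.

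*Proof.* Fix $S$. Under $G$, the variables $\phi_\ell$ with $\ell\notin S$ are martingale differences. They satisfy $|\phi_\ell|\le2B$ and $\mathbb E_G\phi_\ell^2\le2B$. Orthogonality gives
$$\sum_{\ell\notin S}c_\ell^2=\mathbb E_G\Big[R\sum_{\ell\notin S}c_\ell\phi_\ell\Big]\le\Big(2B\sum_{\ell\notin S}c_\ell^2\Big)^{1/2},$$
so $\sum_{\ell\notin S}c_\ell^2\le2B$. Let $H=\{\ell\notin S:|c_\ell|>\eta\}$. Then $|H|\le2B/\eta^2$, and $q\sum_{\ell\in H}|c_\ell|\le2Bq/\eta\le\eta$.

Each of the following fails with probability at most $Cq^2$ over the labels.

1. The remainder in Lemma 7 is at most $\eta$ in absolute value. This is Chebyshev's inequality.
2. $|T\cap H|\le1$. A union bound over pairs bounds the failure probability by $(q|H|)^2$.
3. $\big|\sum_{\ell\notin S\cup H}(X_\ell-q)c_\ell\big|\le2\eta$. Apply the first bound in (2) with $b=\eta$, $x=2\eta$ and $\Sigma=2Bq$. The failure probability is at most $2(eBq/\eta^2)^2$.

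When all three hold,
$$\Big|V(S\cup T)-c_0-\sum_{\ell\in T\cap H}c_\ell\Big|\le4\eta.\tag{11}$$
By Lemmas 8 and 9, $|\hat c_\ell-c_\ell|\le\eta$ for all $\ell\in\{0\}\cup T$, except with probability $Cq^2+(L+1)\delta'$.

If $\ell^\star\in H$, the sum in (11) is $c_{\ell^\star}$, and $\hat c_{\ell^\star}$ is within $\eta$ of it. Otherwise $|\hat c_{\ell^\star}|\le2\eta$, so $|c_\ell|\le3\eta$ for every $\ell\in T$. The sum has at most one term, so $\hat c_{\ell^\star}$ is within $5\eta$ of it. If $T$ is empty, both quantities vanish. In every case the total error is at most $4\eta+\eta+5\eta=\varepsilon/2$. ∎

### A.5 Step 5: Proof of Theorem 1

Analyse the run in which every proposed scope is deployed. The actual run, until it stops, is an initial segment of this one. Since $1-t_{j+1}=(1-t_j)(1-q_j)$, each level belongs to $S_j$ independently with probability $t_j$, for $j\le r_0$.

**Step sizes.** For $j<r_0$, (5) gives
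$$q_j\le\frac{\beta}{\theta\sqrt{1-t_j}}\le\frac{\beta}{\theta\sqrt u}\le C\lambda^{-1/4}.$$
For large $C_0$, every $q_j$ is therefore small enough for Lemma 10 and satisfies $Bq_j\le\theta$. In particular $1-t_{j+1}\ge u/2$. Hence
$$\sum_{j<r_0}q_j^2\le\frac\beta\theta\sum_{j<r_0}\frac{p_j}{(1-t_j)^{3/2}}\le\frac\beta\theta\int_0^{1-u/2}\frac{dt}{(1-t)^{3/2}}\le C\lambda^{-1/4}.\tag{12}$$

**Number of rounds.** Put $\tilde J(t)=\bar J(t)+\theta^2/(1-t)$, so that $\int_0^1\sqrt{\tilde J}\le D+2\theta$. By Lemma 6(c), $\tilde J\ge\tilde J(t_j)/(1+\theta)$ on $[t_j,t_{j+1}]$. Each step therefore covers at least $\beta/(1+\theta)$ of this integral. It follows that
$$r\le\frac{(1+\theta)(D+2\theta)}{\sqrt{1-7\theta}}\sqrt{\lambda/2}+\theta\sqrt\lambda+1.$$
Since $D\le2\sqrt B$, we can choose $\theta$ from $B$ and $\gamma$ so that $r\le(D+\gamma)\sqrt{\lambda/2}+1$. The stated bound follows from $\sqrt\lambda\le\sqrt\Lambda+\sqrt{C_0}\,\delta^{-2}$.

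As $\Lambda\le L$, we also have $\log(1/\delta')\le C\log(L/\delta)$. The hypothesis on $n$ thus gives $n^\theta\ge C\log(1/\delta')$.

**Random batches.** For $j<r_0$,
$$p_j^2\sum_{\ell\le k}J_\ell(t_j)\le\beta^2k\le2(1-7\theta)\log(nN_k).$$
So (8) holds and Lemma 10 applies to round $j$.

**Final groups.** Each level remains outside $S_{r_0}$ independently with probability at most $u$. Apply (1) with $\vartheta=b=1$. Except with probability $e^{-r_1}$, we have $|[k]\setminus S_{r_0}|\le2uk+r_1$ for all $k$. Every cyclic group $T$ then satisfies
$$|T\cap[k]|\le2+\frac{2uk}{r_1}\le2+\frac{\log(nN_k)}{4B}.$$
Its exact importance weights obey
$$W_k\le B^{|T\cap[k]|}\le B^2(nN_k)^{1/4}\le(nN_k)^{1-\theta}.$$
So $\mathcal E$ always holds. By Lemma 8, each of these forecasts is within $\eta$ of its target, except with probability $\delta'$.

**Summing up.** By (12), the probability that any forecast fails is at most
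$$C\lambda^{-1/4}+e^{-r_1}+r(L+1)\delta'.$$
The last term equals $\delta/2$. The constant in the first term does not depend on $C_0$, so the first two terms sum to at most $\delta/2$ for large $C_0$. Safety and completion follow from the threshold $v+\varepsilon/2$ in Algorithm 1. ∎

### A.6 Proof of Corollary 5

Use the schedule (5) with $\kappa/(1-t)$ in place of $\bar J(t)$. The square root of this function has integral $2\sqrt\kappa$, and the bounds on $q_j$ and $r$ follow as in Step 5.

In round $j<r_0$, condition on everything that precedes this round's episodes. Treat the deployed policy as the legacy. Treat as the candidate the policy that agrees with it on $S_j$ and uses the refitted kernels elsewhere. Compute the forecast for this pair with $t=0$ and $p=q=q_j$. Whether a level of $S_j$ is drawn into the batch affects neither the value nor the forecast.

For this pair, $J_\ell(0)=0$ on $S_j$ and $J_\ell(0)\le\kappa$ elsewhere. By (1), except with unconditional probability $e^{-\theta/(Bq_j^2)}\le Cq_j^2$,
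$$|[k]\setminus S_j|\le(1+\theta)(1-t_j)k+\frac1{Bq_j^2}\quad\text{for all }k.$$
Since $q_j^2\kappa(1-t_j)\le\beta^2$, the left side of (8) is then at most
$$(1+\theta)\beta^2k+1\le2(1-6\theta)\log(nN_k)+1.$$
So Lemma 10 applies conditionally. The final groups are treated conditionally on the past in the same way as in Step 5, and the union bound is unchanged. ∎

## B Full Proofs of the Lower Bounds

Both proofs compare an environment with the *null environment* $R\equiv1$. There a valid procedure completes with probability at least $1-\delta$. Using the same internal randomness and the same action draws, the two runs agree until a zero reward has been observed.

### B.1 Proof of Theorem 2

Choose $k$ attaining the maximum in $\Lambda$. Put $M=nN_k$, the number of length-$k$ prefixes logged per round, and
$$\omega=\sqrt{2/\Lambda}=\sqrt{2\log M/k}.$$
Fix $\tau\in(0,1/2)$ and restrict $t$ to $[\tau,1-\tau]$. On this interval $F$ and $J$ are continuous and positive. Constants now depend on $\mu,\pi,v,\tau$, and $o(1)$ refers to $\min\{n,\Lambda\}\to\infty$.

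**The environments.** Define
$$Z_t=\frac1{kF(t)}\sum_{\ell\le k}s_t(a_\ell),$$
and let environment $t$ have reward $R=\mathbf 1\{Z_t\le0\}$. Call $x=|S\cap[k]|/k$ the *fraction* of a scope $S$.

Under $S$, the variable $Z_t$ is an average of $k$ independent, uniformly bounded terms. Its mean is $x-t$, and
$$k\,\mathrm{Var}\,Z_t=\frac{(1-x)\mathrm{Var}_\mu s_t+x\,\mathrm{Var}_\pi s_t}{F(t)^2}\le\frac1{J(t)}+C|x-t|,$$
by (6). Chebyshev's inequality has two consequences in environment $t$. First, $V(\emptyset)\ge v$ for large $k$. Second, $V(S)<v$ whenever $x\ge t+b$, where $b=C/\sqrt k=o(\omega)$. We may assume $b\le\tau$.

For $y=t-x>0$, the second bound in (2) gives
$$\Pr(Z_t>0)\le\exp\Big(-\frac{ky^2J(t)}{2(1+Cy)}\Big).\tag{13}$$
The right side decreases in $y$.

**Every collapse must be seen in advance.** In the null run, let $x_j$ be the largest fraction deployed in round $j$. Say that $t$ is *detected* if some round $j<r$ with $x_j<t+b$ contains a path with $Z_t>0$.

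Suppose that the null run completes and $t$ is not detected. Then the run in environment $t$ sees no zero reward before the first round with $x_j\ge t+b$. It therefore deploys that round's scopes, one of which is unsafe. Completion and safety give
$$\Pr(t\text{ is detected})\ge1-2\delta.$$

Define $\psi_t(x)=0$ for $x\ge t+b$ and $\psi_t(x)=1$ for $t\le x<t+b$. For $x<t$, let $\psi_t(x)$ be the smaller of $1$ and $M$ times the right side of (13). Conditioning on the start of each round and taking a union bound over its $M$ prefixes, we obtain
$$1-2\delta\le\sum_{j<r}\mathbb E\,\psi_t(x_j).\tag{14}$$
The expectation is under the null run, whose law does not depend on $t$.

**One round detects a short interval.** We claim that, uniformly in $x\in[0,1]$,
$$\int_\tau^{1-\tau}\psi_t(x)\sqrt{J(t)}\,dt\le(1+\tau+o(1))\,\omega.\tag{15}$$
The range $t\le x$ contributes $O(b)=o(\omega)$. For $t>x$, put $y=t-x$ and $z=y\sqrt{J(t)}/\omega$.

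The points with $z\le1+\tau$ lie within $O(\omega)$ of $x$. By uniform continuity, $\sqrt J$ is constant on them up to a factor $1+o(1)$. They therefore contribute at most $(1+\tau+o(1))\omega$.

Now let $z>1+\tau$. For small $\omega$, we have $Cy=C\omega z/\sqrt{J(t)}\le\tau z/(1+\tau)$, and hence $1+Cy\le z$. By (13),
$$\psi_t(x)\le M^{1-z^2/(1+Cy)}\le M^{1-z}\le M^{-\tau z/(1+\tau)}.$$
Since $J$ is bounded above and below, these points contribute $O(\omega/\log M)=o(\omega)$. This proves (15).

**Summing up.** Integrating (14) against $\sqrt{J(t)}\,dt$ gives
$$(1-2\delta)\int_\tau^{1-\tau}\sqrt{J(t)}\,dt\le r\,(1+\tau+o(1))\sqrt{2/\Lambda}.$$
The integral tends to $D$ as $\tau\to0$. Choose $\tau$ small in terms of $\gamma$, and then take $\min\{n,\Lambda\}$ large. ∎

### B.2 Proof of Proposition 4

Write $\mathrm{KL}=\mathrm{KL}(\pi\Vert\mu)$; we may assume $\gamma<\mathrm{KL}$. Suppose the bound fails at some $k$, and put $M'=LnN_k$. Then some batch $S_{j+1}\setminus S_j$ meets $[k]$ in a set $T$ with
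$$|T|\ge\frac kr>\frac{\log M'}{\mathrm{KL}-\gamma}.$$
Let $\Pi=\prod_{\ell\in T}\pi(a_\ell)/\mu(a_\ell)$, and consider the reward $R=\mathbf 1\{\Pi<4M'\}$.

Before this batch is handed over, $\mathbb E\Pi=1$. By Markov's inequality, each logged prefix of length $k$ has $\Pi\ge4M'$ with probability at most $1/(4M')$. In particular $V(\emptyset)\ge v$ for large $n$. Since $r\le L$, at most $M'$ such prefixes are logged before the batch. A zero reward is therefore seen in advance with probability at most $1/4$.

Under $S_{j+1}$, the variable $\log\Pi$ is a sum of $|T|$ i.i.d. bounded terms of mean $\mathrm{KL}$, whereas
$$\log(4M')<|T|(\mathrm{KL}-\gamma)+\log4.$$
Since $|T|\ge(\log n)/\mathrm{KL}$, the law of large numbers gives $V(S_{j+1})<v$ for large $n$. By the coupling with the null run, the procedure deploys this scope with probability at least $1-\delta-1/4>\delta$. This contradicts safety. ∎
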